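# Compressed Sensing with a Shared Basis Mismatch: Exact Saturation Level and an Efficient Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the dictionary of a compressed sensing system is known only up to a Basis Mismatch (BM), the Bayesian Mean Square Error (BMSE) saturates as the noise vanishes. For one $L$-sparse vector and $N$ measurements, Bernhardt, Boyer, Marcos and Larzabal gave the approximate lower bound $\frac{NL}{N-L}\sigma_\theta^2\sigma_e^2$ on this level. We determine the exact asymptotic optimum when $M$ vectors are measured through the same mismatched $N\times K$ dictionary. We assume Gaussian amplitudes and mismatch, uniform supports, proportional $N,K,L$, $M=O(K)$, $L\sigma_e^2\to0$ and a noise variance $\sigma^2=O(\sigma_\theta^2\sigma_e^2)$. The dictionary is well conditioned and right-orthogonally invariant, for instance Gaussian. The optimum is given by a scalar equation and is the same for known and unknown supports. For Gaussian dictionaries, the earlier bound is attained when $M=o(K)$. The normalized saturation level vanishes at $M=NK/(N-L)$, and for random tight frames it decreases linearly up to that point. A weighted least squares post-processing step achieves the formula, after an exhaustive search if the supports are unknown. For $1\le\lim M/K<\lim N/(N-L)$, the matching lower bound requires $\sigma^2\gg L\sigma_e^4\sigma_\theta^2$. Elsewhere it holds down to zero noise.

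## I. INTRODUCTION

Compressed Sensing (CS) recovers a sparse vector from few linear measurements taken through a known dictionary [2]. In practice the receiver holds an inexact copy of this dictionary. The resulting Basis Mismatch (BM) acts as a noise proportional to the signal, so the estimation error stops improving at high Signal to Noise Ratio [3]–[5].

For a Gaussian mismatch, Cramér-Rao bounds were derived in [6], [7]. Bernhardt, Boyer, Marcos and Larzabal [1] treated the Bayesian problem. Their Result 3.2 concerns Gaussian amplitudes of total power $\sigma_\theta^2$, large $N$ and $L$ of the same order, and a mismatch variance $\sigma_e^2\ll1/L$. It gives the approximate lower bound

$$\mathcal H_{N,L}\,\sigma_\theta^2\sigma_e^2,\qquad \mathcal H_{N,L}=\frac{NL}{N-L},\tag{1}$$

on the saturated Bayesian Mean Square Error (BMSE). A replica analysis of the same type of model is given in [8]. These works consider one measurement vector, or snapshot.

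A dictionary is normally used many times, and its error is the same at each use. The snapshots then carry information about the mismatch, and (1) need not be a limit on joint processing. This is the blind calibration problem. Counting equations and unknowns suggests the critical number of snapshots

$$M_c=\frac{NK}{N-L}.\tag{2}$$

This threshold was predicted by the replica method in [9]–[11], although the approximations of [11] were later found not to be exact at extensive rank [12]. A similar count governs generic local uniqueness in dictionary learning [13]. The rigorous error bounds of [14], [15] concern the dictionary and do not give sharp constants. To our knowledge, the optimal amplitude error has not been determined when $M$ is proportional to $K$.

We determine it in the small-mismatch regime of [1], under assumptions $\mathcal A_1$–$\mathcal A_4$ below. Our main statement, Result 3.4, strengthens (1) in three ways. It is an asymptotic equality, with or without knowledge of the supports. It covers any number $M=O(K)$ of snapshots and establishes the threshold (2). It also gives the dependence on the spectrum of the dictionary and on the ratio of noise to mismatch.

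Several ingredients are borrowed. The weighted Van Trees inequality comes from [16], [17]. Our estimator is an instance of Zellner's method for seemingly unrelated regressions [18]. The treatment of unknown supports uses union bounds in the spirit of [19], [20]. The formula for an averaged projector in Appendix VII-B is known for sketches with independent entries [21], and we follow the usual strategy of proving stability of a matrix Dyson equation [22]. The main new step is the evaluation of the inverse Fisher matrix of $M$ snapshots which share both their dictionary and its error.

Section II presents the model. Section III derives the lower bound and states the main result. Section IV describes the estimator. Section V treats Gaussian dictionaries and tight frames, and Section VI concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudo-inverse, $\otimes$ for the Kronecker product and $\preceq$ for the semidefinite order. The matrix $\mathbf H_{\mathcal S}$ consists of the columns indexed by $\mathcal S$. The orthogonal projector on their span is $\mathbf P_{\mathcal S}$, and $\mathbf P^\perp_{\mathcal S}=\mathbf I-\mathbf P_{\mathcal S}$. The abbreviation w.h.p. means with probability tending to one, and $o_P$ refers to convergence in probability. Constants $c,C$ do not depend on the dimensions and may change from line to line.

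## II. COMPRESSED SENSING WITH A SHARED BM

### A. The CS framework

Let $\boldsymbol\Theta=[\boldsymbol\theta_1,\dots,\boldsymbol\theta_M]$ be a $K\times M$ matrix with independent columns. The support $\mathcal S_m$ of $\boldsymbol\theta_m$ is uniform among the subsets of size $L$. Given the support, the non-zero amplitudes are i.i.d. $\mathcal N(0,\sigma_\theta^2/L)$. The receiver knows an $N\times K$ dictionary $\mathbf H$, with $L<N<K$.

### B. The shared BM problem

The observation is

$$\mathbf Y=[\mathbf y_1,\dots,\mathbf y_M]=(\mathbf H-\mathbf E)\boldsymbol\Theta+\sigma\mathbf G.\tag{3}$$

The entries of $\mathbf E$ are i.i.d. $\mathcal N(0,\sigma_e^2)$ with $\sigma_e>0$, and those of $\mathbf G$ are i.i.d. $\mathcal N(0,1)$. The matrices $\mathbf H,\mathbf E,\boldsymbol\Theta,\mathbf G$ are independent. For $M=1$, this is the conditional model (10) of [1], where the known dictionary is written $\tilde{\mathbf H}$.

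The optimal error per snapshot is

$$\mathrm{BMSE}(\mathbf H)=\inf_{\hat{\boldsymbol\Theta}}\frac1M\,\mathbb E\big[\|\hat{\boldsymbol\Theta}(\mathbf Y,\mathbf H)-\boldsymbol\Theta\|_F^2\,\big|\,\mathbf H\big].$$

We write $\mathrm{BMSE}^{\rm or}(\mathbf H)$ when an oracle also supplies the supports. Thus $\mathrm{BMSE}^{\rm or}\le\mathrm{BMSE}$.

Put $\nu_K=\sigma^2/(\sigma_\theta^2\sigma_e^2)$. By rescaling, we take $\sigma_\theta=1$ in the lemmas, the algorithm and all proofs. With $\mathbf W=-\mathbf E/\sigma_e$, the model becomes

$$\mathbf Y=\mathbf H\boldsymbol\Theta+\sigma_e\mathbf Z,\qquad \mathbf Z=\mathbf W\boldsymbol\Theta+\sqrt{\nu_K}\,\mathbf G.\tag{4}$$

Given $\boldsymbol\Theta$, the rows of $\mathbf Z$ are i.i.d. centered Gaussian with covariance $\mathbf V_{\nu_K}(\boldsymbol\Theta)$, where

$$\mathbf V_s(\boldsymbol\Theta)=\boldsymbol\Theta^T\boldsymbol\Theta+s\mathbf I_M .$$

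## III. BAYESIAN BOUNDS FOR A SHARED BM

### A. A localized Van Trees bound

Fix $\mathbf H$ and the supports. We identify a matrix $\mathbf D$ whose columns have these supports with a vector of $\mathbb R^{ML}$. Let $\mathbf F_s(\boldsymbol\Theta)$ be the matrix of the quadratic form $\mathbf D\mapsto\|\mathbf H\mathbf D\mathbf V_s^{-1/2}\|_F^2$. Its blocks and its inverse trace are

$$[\mathbf F_s]_{mm'}=[\mathbf V_s^{-1}]_{mm'}\,\mathbf H_{\mathcal S_m}^T\mathbf H_{\mathcal S_{m'}},\qquad \mathcal C_s(\boldsymbol\Theta)=\mathrm{Tr}\,\mathbf F_s^{-1}.\tag{5}$$

The quantity $\mathcal C_s$ increases with $s$, and we set $\mathcal C_0=\lim_{s\downarrow0}\mathcal C_s$.

The ordinary Van Trees bound averages (5) over the amplitudes. By sign symmetry, this erases the blocks with $m\ne m'$, which describe the coupling between snapshots. We keep these blocks by conditioning on a coarse approximation of $\boldsymbol\Theta$.

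*Lemma 3.1:* Let $\bar{\boldsymbol\Theta}$ be a known matrix with the given supports, such that $\mathbf V_{\nu_K}(\bar{\boldsymbol\Theta})\succeq\lambda\mathbf I$ with $\lambda>0$. Let $\boldsymbol\Theta=\bar{\boldsymbol\Theta}+\tau\boldsymbol\Gamma$, where $\tau>0$ and $\boldsymbol\Gamma$ has i.i.d. $\mathcal N(0,1/L)$ entries on the supports. For $0<\eta<1$, every estimator in model (4) satisfies

$$\mathbb E\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\ge p^2\sigma_e^2\,\mathrm{Tr}\Big[\big((1-\eta)^{-2}\mathbf F_{\nu_K}(\bar{\boldsymbol\Theta})+\zeta\mathbf I\big)^{-1}\Big],\tag{6}$$

where

$$p=\mathbb P\Big(\tau\|\boldsymbol\Gamma\|\le\tfrac12\eta\sqrt\lambda\Big),\qquad \zeta=\sigma_e^2\Big(\frac{2N}{(1-\eta)^2\lambda}+\frac8{\eta^2\lambda}+\frac{2L}{\tau^2}\Big).$$

**Proof** Write $\mathbf V=\mathbf V_{\nu_K}(\boldsymbol\Theta)$ and $\bar{\mathbf V}=\mathbf V_{\nu_K}(\bar{\boldsymbol\Theta})$. Define the cutoff

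$$\chi(\boldsymbol\Theta)=\min\Big\{1,\Big(2-\frac{2\|\boldsymbol\Theta-\bar{\boldsymbol\Theta}\|}{\eta\sqrt\lambda}\Big)_+\Big\}.$$

It has compact support, it is Lipschitz with constant $2/(\eta\sqrt\lambda)$, and $\mathbb E\chi\ge p$. On its support, for every $\mathbf u$,

$$\|\mathbf V^{1/2}\mathbf u\|=\|(\boldsymbol\Theta\mathbf u,\sqrt{\nu_K}\mathbf u)\|\ge\|\bar{\mathbf V}^{1/2}\mathbf u\|-\eta\sqrt\lambda\|\mathbf u\|\ge(1-\eta)\|\bar{\mathbf V}^{1/2}\mathbf u\|.$$

So the likelihood $\ell(\mathbf Y|\boldsymbol\Theta)$ is a smooth non-degenerate Gaussian density there, even if $\sigma=0$. By the Slepian-Bangs formula, its Fisher information in direction $\mathbf D$ is

$$\frac{\|\mathbf H\mathbf D\mathbf V^{-1/2}\|_F^2}{\sigma_e^2}+\frac N2\big\|\mathbf V^{-1/2}(\mathbf D^T\boldsymbol\Theta+\boldsymbol\Theta^T\mathbf D)\mathbf V^{-1/2}\big\|_F^2
\le\frac{\|\mathbf H\mathbf D\bar{\mathbf V}^{-1/2}\|_F^2}{(1-\eta)^2\sigma_e^2}+\frac{2N\|\mathbf D\|_F^2}{(1-\eta)^2\lambda},$$

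where we used $\|\boldsymbol\Theta\mathbf V^{-1/2}\|\le1$.

Let $\pi$ be the prior density. Put $\boldsymbol\psi=\nabla\chi+\chi\nabla\log\pi+\chi\nabla\log\ell$, with $\boldsymbol\psi=0$ outside the support of $\chi$. Let $\mathbf e\in\mathbb R^{ML}$ be the estimation error on the supports, which we may assume square integrable. Integration by parts in $\boldsymbol\Theta$ gives $\mathbb E[\mathbf e\boldsymbol\psi^T]=(\mathbb E\chi)\mathbf I$.

The last term of $\boldsymbol\psi$ is centered given $\boldsymbol\Theta$. The sum of the first two has second moment matrix at most $(8/(\eta^2\lambda)+2L/\tau^2)\mathbf I$. Hence

$$\sigma_e^2\,\mathbb E[\boldsymbol\psi\boldsymbol\psi^T]\preceq(1-\eta)^{-2}\mathbf F_{\nu_K}(\bar{\boldsymbol\Theta})+\zeta\mathbf I .$$

The matrix Cauchy-Schwarz inequality yields (6). $\square$

### B. Exact expression of the asymptotic BMSE

We let $K\to\infty$ under the following assumptions.

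$\mathcal A_1$. $L/K\to\rho$, $L/N\to\beta$ and $M/K\to\alpha$, with $0<\rho<\beta<1$ and $0\le\alpha<\infty$. The case $M=1$ is included. We put $r=\alpha(1-\beta)=\lim M/M_c$.

$\mathcal A_2$. $\mathbf H=\mathbf T^{1/2}\mathbf O$, where $\mathbf O$ is uniform among $N\times K$ matrices with orthonormal rows. The matrix $\mathbf T=\mathbf H\mathbf H^T$ is deterministic. Its eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical law converges to $\mu$.

$\mathcal A_3$. $L\sigma_e^2\to0$, at any speed, and $\nu_K\to\nu\in[0,\infty)$. Saturation corresponds to $\nu=0$.

$\mathcal A_4$. If $\alpha\ge1$ and $r<1$, then $\sigma^2/(L\sigma_e^4\sigma_\theta^2)\to\infty$.

Assumption $\mathcal A_4$ is used only for the lower bound. It is automatic when $\nu>0$. When it applies with $\nu=0$, it allows the whole range $L\sigma_e^4\sigma_\theta^2\ll\sigma^2\ll\sigma_e^2\sigma_\theta^2$.

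For $t>0$, let $q(t)$ be the unique root in $(0,1]$ of

$$q+\frac{\alpha q}{q+\nu+t}=1.\tag{7}$$

Consider the following equation in $\gamma>0$:

$$\int\frac{\gamma x}{q(\gamma x)+\nu+\gamma x}\,d\mu(x)=\beta.\tag{8}$$

*Lemma 3.2:* If $\nu>0$ or $r<1$, then (8) has a unique solution $\gamma(\alpha,\nu)>0$. Otherwise it has none, and we set $\gamma(\alpha,0)=0$. The function $\nu\mapsto\gamma(\alpha,\nu)$ is continuous on $[0,\infty)$.

**Proof** With $u=q/t$, equation (7) reads $tu+\alpha u/(u+1+\nu/t)=1$. The left side is strictly increasing in both $t$ and $u$, so $u$ strictly decreases with $t$. Thus

$$\varphi(t)=\frac{t}{q(t)+\nu+t}=\frac1{1+u+\nu/t}$$

is continuous and strictly increasing, with limit $1$ at infinity. Its limit at zero is $0$ if $\nu>0$, and $1-1/\max(\alpha,1)$ if $\nu=0$. The latter value is less than $\beta$ exactly when $r<1$. This proves the first two assertions.

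For any positive $g\ne\gamma(\alpha,\nu)$, the number $\int\varphi(gx)d\mu-\beta$ has the strict sign of $g-\gamma(\alpha,\nu)$. It is also continuous in $\nu$. Continuity of $\gamma$ follows. $\square$

*Lemma 3.3:* Under $\mathcal A_1$ and $\mathcal A_2$, for any non-negative sequence $s_K\to\nu$,

$$\frac{\mathcal C_{s_K}(\boldsymbol\Theta)}{M(K-L)}\longrightarrow\gamma(\alpha,\nu)\quad\text{in probability.}$$

**Proof** See Appendix VII-B. $\square$

***Result 3.4:*** Under $\mathcal A_1$–$\mathcal A_4$,

$$\frac{\mathrm{BMSE}(\mathbf H)}{(K-L)\sigma_\theta^2\sigma_e^2}\longrightarrow\gamma(\alpha,\nu)\qquad\text{and}\qquad\frac{\mathrm{BMSE}^{\rm or}(\mathbf H)}{(K-L)\sigma_\theta^2\sigma_e^2}\longrightarrow\gamma(\alpha,\nu),\tag{9}$$

in mean and in probability over $\mathbf H$. In particular, for $\nu=0$, the optimal error is of order $L\sigma_\theta^2\sigma_e^2$ if $\lim M/M_c<1$, and is $o(L\sigma_\theta^2\sigma_e^2)$ otherwise.

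**Proof** We first bound $\mathrm{BMSE}^{\rm or}$ from below. There is nothing to prove if $\gamma=0$. Otherwise, with $\delta^2=K\sigma_e^2\to0$, the assumptions give $\alpha<1$ or $\delta^2/\nu_K\to0$. In the first case take $\lambda=c_1/2$, with $c_1$ from Lemma 7.1 in the Appendix. In the second take $\lambda=\min(\nu_K,1)$. Put $\tau^2=\delta\sqrt\lambda$. Then

$$\tau\to0,\qquad \delta^2/\lambda\to0,\qquad \delta^2/\tau^2\to0,\qquad\tau^2/\lambda\to0.\tag{10}$$

Write $\boldsymbol\Theta=\sqrt{1-\tau^2}\,\boldsymbol\Theta'+\tau\boldsymbol\Gamma$, where $\boldsymbol\Theta'$ and $\boldsymbol\Gamma$ are independent draws from the prior given the supports. Revealing $\bar{\boldsymbol\Theta}=\sqrt{1-\tau^2}\,\boldsymbol\Theta'$ can only decrease the optimal error.

By Lemma 7.1, w.h.p. $\mathbf V_{\nu_K}(\bar{\boldsymbol\Theta})\succeq\lambda\mathbf I$ and $\mathbf F_{\nu_K}(\bar{\boldsymbol\Theta})\succeq c\mathbf I$. On this event we apply Lemma 3.1 with $\eta$ fixed. By (10), $\zeta\to0$. By (10) and fact (F1) of the Appendix, $p\to1$ uniformly in the supports. Moreover $\mathbf V_{\nu_K}(\bar{\boldsymbol\Theta})\succeq(1-\tau^2)\mathbf V_{\nu_K}(\boldsymbol\Theta')$. The conditional total error is therefore at least

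$$(1-o(1))(1-\eta)^2\sigma_e^2\,\mathcal C_{\nu_K}(\boldsymbol\Theta').$$

Apply Lemma 3.3, average given $\mathbf H$, and let $\eta\to0$. The second ratio in (9) is then at least $\gamma-o_P(1)$.

Result 4.1 below and the continuity of $\gamma$ show that the mean of the first ratio is at most $\gamma+o(1)$. The two ratios are non-negative and ordered, so both converge to $\gamma$ in mean. $\square$

## IV. AN EFFICIENT ESTIMATOR FOR A SHARED BM

### A. Principle and description

The disturbances in (4) are correlated across snapshots, with a covariance determined by the amplitudes. A first estimate of the amplitudes thus provides a weight matrix, with which all the snapshots are fitted jointly. Let

$$\omega=2(\sqrt K+\sqrt M)/\sqrt L .$$

**Algorithm 1** (inputs $\mathbf Y,\mathbf H,L$ and a parameter $s>0$)

1. For each $m$, choose $\hat{\mathcal S}_m$ minimizing $\|\mathbf P_{\mathcal S}^\perp\mathbf y_m\|$ over $|\mathcal S|=L$. If the supports are known, take $\hat{\mathcal S}_m=\mathcal S_m$.
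2. Let $\hat{\boldsymbol\Theta}^0$ collect the least squares estimates on these supports.
3. Clip the singular values of $\hat{\boldsymbol\Theta}^0$ at $\omega$ to obtain $\tilde{\boldsymbol\Theta}$. Set $\hat{\mathbf V}=\tilde{\boldsymbol\Theta}^T\tilde{\boldsymbol\Theta}+s\mathbf I$.
4. Return the minimizer $\hat{\boldsymbol\Theta}$ of $\|(\mathbf Y-\mathbf H\mathbf X)\hat{\mathbf V}^{-1/2}\|_F^2$ over matrices $\mathbf X$ whose columns are supported on the sets $\hat{\mathcal S}_m$.

### B. Statistical efficiency

*Result 4.1:* Under $\mathcal A_1$–$\mathcal A_3$, for every fixed $s>\nu$ and for either version of step 1,

$$\limsup_{K\to\infty}\frac{\mathbb E\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2}{M(K-L)\sigma_\theta^2\sigma_e^2}\le\gamma(\alpha,s).$$

**Proof** See Appendix VII-C. $\square$

By a diagonal argument, the value $\gamma(\alpha,\nu)$ is achieved if $s$ decreases to $\nu$ slowly enough. This holds for $\sigma=0$ as well.

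### C. Computational cost

Step 4 solves a linear system of the form (5). A product by its matrix costs $O(MNL+NM^2)$ operations. For fixed $s$, its condition number is bounded w.h.p. by Lemma 7.1. With conjugate gradients, steps 3 and 4 therefore cost $O(K^3\log(1/\epsilon))$ operations for relative accuracy $\epsilon$. With known supports the whole algorithm is polynomial. With unknown supports, step 1 is an exhaustive search.

## V. APPLICATION TO GAUSSIAN DICTIONARIES AND TIGHT FRAMES

In this section $\mathcal A_1$, $\mathcal A_3$ and $\mathcal A_4$ are in force.

### A. Gaussian dictionaries

Let $\mathbf H$ have i.i.d. $\mathcal N(0,1/N)$ entries, as in [1]. Then $\mathbf H=\mathbf T^{1/2}\mathbf O$ with $\mathbf O$ uniform and independent of $\mathbf T$. Almost surely, $\mathbf T$ eventually satisfies $\mathcal A_2$ with $\mu$ the Marchenko-Pastur law. Conditioning on $\mathbf T$ shows that (9) holds in probability.

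This also covers the model in which the true dictionary $\mathbf H_0$ is Gaussian and the receiver sees $\mathbf H_0+\mathbf E$, with $\mathbf E$ independent of $\mathbf H_0$. Indeed, put $k=(1+N\sigma_e^2)^{-1}$, which tends to $1$. Then $\mathbf H_0=k(\mathbf H_0+\mathbf E)-\mathbf E'$, where $\mathbf E'$ is independent of $\mathbf H_0+\mathbf E$ and has i.i.d. $\mathcal N(0,k\sigma_e^2)$ entries.

*Result 5.1:* For a Gaussian dictionary and $M=o(K)$,

$$\mathrm{BMSE}=(1+\nu+o_P(1))\,\mathcal H_{N,L}\,\sigma_\theta^2\sigma_e^2.\tag{11}$$

For $\nu=0$ and $0<r<1$, the exact value (9) satisfies

$$\mathrm{BMSE}\ge\big((1-\rho)(1-r)-o_P(1)\big)\,\mathcal H_{N,L}\,\sigma_\theta^2\sigma_e^2.\tag{12}$$

**Proof** If $\alpha=0$, then $q=1$. Put $g=\gamma/(1+\nu)$ and $h=\int(1+gx)^{-1}d\mu$. Equation (8) says that $h=1-\beta$. The Marchenko-Pastur equation [23] is $1-h=(\beta/\rho)\,gh/(1+gh)$. Hence $g=\rho/((1-\rho)(1-\beta))$, which gives (11).

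For $\nu=0$, integrating (7) and using (8) gives $\int q(\gamma x)d\mu=1-r$. Also (7) gives $t=\alpha q/(1-q)-q$, which is convex in $q$. By Jensen's inequality, $\gamma\int x\,d\mu\ge(1-r)\beta/(1-\beta)$. Since $\int x\,d\mu=\beta/\rho$, we obtain (12). $\square$

For $M=1$ and $\sigma=0$, equation (11) shows that (1) is the exact asymptotic saturation level. It also shows that $o(K)$ snapshots bring no first-order gain.

### B. Random tight frames

*Result 5.2:* For $\mathbf H=\sqrt{K/N}\,\mathbf O$,

$$\frac{\mathrm{BMSE}}{(1-L/K)\,\mathcal H_{N,L}\,\sigma_\theta^2\sigma_e^2}\longrightarrow\frac{1-r+\nu+\sqrt{(1-r-\nu)^2+4\nu}}2\tag{13}$$

in probability. For $\nu=0$ the limit is $(1-r)_+$.

**Proof** The law $\mu$ is a point mass at $\beta/\rho$. For $\nu>0$, equation (8) gives $\gamma=(q+\nu)\rho/(1-\beta)$. Then (7) becomes $(1-q)(q+\nu)=rq$, and $q+\nu$ is the right side of (13). The case $\nu=0$ follows from Lemma 3.2. $\square$

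As an illustration, take the dimensions $N=200$, $K=300$, $L=50$ of Fig. 4 in [1]. Then $\mathcal H_{N,L}\approx66.7$ and $M_c=400$. For a tight frame, the asymptotic formula gives the saturation level $55.6\,(1-M/400)_+\,\sigma_\theta^2\sigma_e^2$.

## VI. CONCLUSIONS

Under $\mathcal A_1$–$\mathcal A_4$, the optimal BMSE with a shared Gaussian mismatch is $(K-L)(\gamma+o(1))\sigma_\theta^2\sigma_e^2$, where $\gamma$ is defined by (7) and (8). The bound of [1] is the value of this formula for a Gaussian dictionary, few snapshots and negligible noise. Joint processing removes the leading-order saturation at $NK/(N-L)$ snapshots, and no estimator does so with an asymptotically smaller fraction of that number.

We have not proved the lower bound when $\alpha\ge1$, $r<1$ and $\sigma^2=O(L\sigma_e^4\sigma_\theta^2)$. Only the upper bound is established there. We also leave open the case where $L\sigma_e^2$ does not vanish, and the size of the lower-order error beyond the threshold.

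## VII. APPENDIX

### A. Auxiliary estimates

We use the following known facts.

**(F1)** If $\mathbf A$ is $n\times m$ and $\mathrm{vec}\,\mathbf A$ is centered Gaussian with covariance at most $v^2\mathbf I$, then $\mathbb P(\|\mathbf A\|>v(\sqrt n+\sqrt m+t))\le e^{-t^2/2}$. This is the bound of [24] combined with Anderson's inequality.

**(F2)** A standard Gaussian $N\times d$ matrix with $2\le d\le N$ satisfies $\mathbb P(\sigma_{\min}\le t\sqrt N)\le(eNt/(N-d+1))^{N-d+1}$ [25].

**(F3)** A function of $\mathbf O$ which is $1$-Lipschitz for the Frobenius norm has variance $O(1/K)$ [26].

**(F4)** A $K\times M$ matrix with i.i.d. centered, unit-variance, uniformly sub-Gaussian entries satisfies $\sigma_{\min}\ge c\sqrt K$ w.h.p. if $\limsup M/K<1$ [27].

**(F5)** For independent $\mathcal N(0,v_{ij}^2)$ entries [28],
$$\mathbb E\|\mathbf A\|\le C\Big(\max_i\big(\textstyle\sum_jv_{ij}^2\big)^{1/2}+\max_j\big(\sum_iv_{ij}^2\big)^{1/2}+\big(\sum_{ij}v_{ij}^4\big)^{1/4}\Big).$$

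Let $\kappa$ be the infimum of $\|\mathbf H\mathbf v\|/\|\mathbf v\|$ over all non-zero $\mathbf v=t\boldsymbol\theta_m+\mathbf u$, where $m\le M$, $t\in\mathbb R$ and $\mathbf u$ is $L$-sparse. In particular $\sigma_{\min}(\mathbf H_{\mathcal S})\ge\kappa$ whenever $|\mathcal S|=L$, and

$$\mathbf F_s(\boldsymbol\Theta)\succeq\frac{\kappa^2}{\|\boldsymbol\Theta\|^2+s}\,\mathbf I.\tag{14}$$

*Lemma 7.1:* Assume $\mathcal A_1$ and $\mathcal A_2$. There is $c_0>0$ such that the event $\mathcal G=\{\kappa\ge c_0,\ \|\boldsymbol\Theta\|\le\omega\}$ holds w.h.p., and $\mathbb E\kappa^{-8}=O(1)$. If $\alpha<1$, there is $c_1\in(0,1]$ such that $\boldsymbol\Theta^T\boldsymbol\Theta\succeq c_1\mathbf I$ w.h.p.

**Proof** The bound on $\|\boldsymbol\Theta\|$ follows from (F1), given the supports.

Write $\mathbf O=(\mathbf A\mathbf A^T)^{-1/2}\mathbf A$, with $\mathbf A$ standard Gaussian and independent of $\boldsymbol\Theta$. Then $\|\mathbf H\mathbf v\|\ge\sqrt a\,\|\mathbf A\mathbf v\|/\|\mathbf A\|$. The vectors defining $\kappa$ lie in at most $M2^K$ subspaces of dimension $L+1$. By (F2) and a union bound, the minimum of $\|\mathbf A\mathbf v\|/(\sqrt N\|\mathbf v\|)$ over them is at most $t$ with probability at most $(Ct)^{N-L}$. This minimum is thus bounded below w.h.p. and has bounded negative moments of each fixed order. Together with (F1), this proves both claims on $\kappa$.

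Let $\alpha<1$. Independently for each $m$, draw an integer with law $\mathrm{Bin}(K,L/K)$. Add or remove uniformly chosen elements of $\mathcal S_m$ to reach this size, giving new entries fresh $\mathcal N(0,1/L)$ values. The resulting matrix $\boldsymbol\Theta^\circ$ has i.i.d. entries, and (F4) applies to $\sqrt K\boldsymbol\Theta^\circ$.

Each position is modified with probability at most $K^{-1/2}$, independently across columns. By Hoeffding's inequality, w.h.p. every row and every column has at most $K^{2/3}$ modified positions. Conditionally on these positions, (F5) gives $\mathbb E\|\boldsymbol\Theta-\boldsymbol\Theta^\circ\|=O(K^{-1/12})$. The last claim follows. $\square$

### B. Proof of Lemma 3.3

In Steps 1 to 4 we take $s_K=\nu$, with $\nu>0$ fixed. For $N\times N$ matrices, $\mathbf A\simeq\mathbf A'$ means $\|\mathbf A-\mathbf A'\|_F=o_P(\sqrt N)$.

Let the columns of $\mathbf U_{\mathcal S}$ form an orthonormal basis of the range of $\mathbf P_{\mathcal S}^\perp$. For $\mathbf Q\succeq0$ define

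$$\Phi_{\mathcal S}(\mathbf Q)=\mathbf U_{\mathcal S}\big(\mathbf U_{\mathcal S}^T(\mathbf Q+\nu\mathbf I)\mathbf U_{\mathcal S}\big)^{-1}\mathbf U_{\mathcal S}^T,\qquad\bar\Phi=\mathbb E_{\mathcal S}\Phi_{\mathcal S},\qquad\Psi=(\mathbf I+\alpha\bar\Phi)^{-1}.$$

Here $\mathbb E_{\mathcal S}$ averages over a fresh uniform support, with $\mathbf H$ fixed. We have $0\preceq\Phi_{\mathcal S}\preceq\mathbf I/\nu$ and

$$\Phi_{\mathcal S}(\mathbf Q')-\Phi_{\mathcal S}(\mathbf Q)=\Phi_{\mathcal S}(\mathbf Q)(\mathbf Q-\mathbf Q')\Phi_{\mathcal S}(\mathbf Q').\tag{15}$$

Thus $\Phi_{\mathcal S}$, $\bar\Phi$ and $\Psi$ are Lipschitz for the Frobenius norm, with constants independent of $K$.

*Step 1: exact identities.* Condition on $\mathbf H$ and $\boldsymbol\Theta$, and let $\mathbf z_m=\mathbf W\boldsymbol\theta_m+\sqrt\nu\,\mathbf g_m$. Consider the regressions with designs $\mathbf H_{\mathcal S_m}$ and disturbances $\mathbf z_m$. Their joint generalized least squares error has covariance $\mathbf F_\nu^{-1}$. It is uncorrelated with the residuals $\mathbf P^\perp_{\mathcal S_m}\mathbf z_m$, and it differs from $(\mathbf H_{\mathcal S_m}^\dagger\mathbf z_m)_m$ by a linear function of them. Therefore $\mathbf F_\nu^{-1}$ is the conditional covariance of $(\mathbf H_{\mathcal S_m}^\dagger\mathbf z_m)_m$ given all the residuals.

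The conditional covariance of $\mathrm{vec}\,\mathbf W$ given these residuals is

$$\mathbf R=\mathbf R_\nu=\Big(\mathbf I+\frac1\nu\sum_m\boldsymbol\theta_m\boldsymbol\theta_m^T\otimes\mathbf P^\perp_{\mathcal S_m}\Big)^{-1}.$$

Let $\mathbf R^{(m)}$ be the same matrix without term $m$. Let $\mathbf Q$ and $\mathbf Q^{(m)}$ be the averages of the $K$ diagonal $N\times N$ blocks of $\mathbf R$ and $\mathbf R^{(m)}$. Put

$$\mathbf J_m=\boldsymbol\theta_m\otimes\mathbf I_N,\qquad\mathbf Q_m=\mathbf J_m^T\mathbf R^{(m)}\mathbf J_m .$$

Given the residuals of the other snapshots, $\mathbf z_m$ has covariance $\mathbf Q_m+\nu\mathbf I$. Conditioning next on its own residual gives

$$\mathcal C_\nu=\sum_m\mathrm{Tr}\Big[\big(\mathbf H_{\mathcal S_m}^T(\mathbf Q_m+\nu\mathbf I)^{-1}\mathbf H_{\mathcal S_m}\big)^{-1}\Big].\tag{16}$$

Since $\mathbf H_{\mathcal S_m}^\dagger\mathbf g_m$ is independent of $\mathbf W$ and the residuals, we also have

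$$\mathcal C_\nu=\sum_m\mathrm{Tr}\Big[\mathbf H_{\mathcal S_m}^\dagger\big(\mathbf J_m^T\mathbf R_\nu\mathbf J_m+\nu\mathbf I\big)\mathbf H_{\mathcal S_m}^{\dagger T}\Big].\tag{17}$$

Finally, the matrix inversion lemma gives $\mathbf I-\mathbf R=\sum_m\mathbf R^{(m)}\mathbf J_m\Phi_{\mathcal S_m}(\mathbf Q_m)\mathbf J_m^T$. Averaging the diagonal blocks yields

$$\mathbf I-\mathbf Q=\frac1K\sum_m\mathbf Q_m\Phi_{\mathcal S_m}(\mathbf Q_m).\tag{18}$$

*Step 2: $\mathbf Q\simeq\Psi(\mathbf Q)$.* The matrix $\mathbf R^{(m)}-\mathbf R$ is positive semidefinite, with norm at most $1$ and rank at most $N$. Hence

$$\|\mathbf Q^{(m)}-\mathbf Q\|_F\le\mathrm{Tr}(\mathbf Q^{(m)}-\mathbf Q)\le N/K\le1.\tag{19}$$

Given $\mathbf H$, the matrix $\mathbf R^{(m)}$ is independent of $\boldsymbol\theta_m$. Given also $\mathbf R^{(m)}$ and $\mathcal S_m$, the mean of $\mathbf Q_m$ is the average of the diagonal blocks indexed by $\mathcal S_m$. The corresponding $NL\times NL$ submatrix of $\mathbf R^{(m)}$ has squared Frobenius norm at most $NL$. So the variances of the entries of $\mathbf Q_m$, which are Gaussian quadratic forms, sum to at most $2N/L$. Sampling the $L$ blocks without replacement adds at most $N/L$. With (19), this gives

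$$\mathbb E\|\mathbf Q_m-\mathbf Q\|_F^2=O(1).\tag{20}$$

We may therefore replace $\mathbf Q_m$ by $\mathbf Q$ in (18), up to $\simeq$.

Put $\boldsymbol\xi_m=\Phi_{\mathcal S_m}(\mathbf Q)-\bar\Phi(\mathbf Q)$, so that $\|\boldsymbol\xi_m\|_F\le\sqrt N/\nu$. For $m\ne m'$, remove both snapshots from $\mathbf Q$. By (15) and the argument for (19), this changes $\boldsymbol\xi_m$ and $\boldsymbol\xi_{m'}$ by $O(1)$ in Frobenius norm. After this change they are independent and centered, given $\mathbf H$ and the other snapshots. Thus $\mathbb E\,\mathrm{Tr}(\boldsymbol\xi_m\boldsymbol\xi_{m'})=O(\sqrt N)$, and

$$\mathbb E\Big\|\frac1K\sum_m\boldsymbol\xi_m\Big\|_F^2=O(\sqrt N).$$

Equation (18) becomes $\mathbf I-\mathbf Q\simeq\alpha\mathbf Q\bar\Phi(\mathbf Q)$. Multiplying on the right by $\Psi(\mathbf Q)$ proves the claim.

*Step 3: an explicit approximate solution.* Let $\gamma=\gamma(\alpha,\nu)$ and

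$$\mathbf Q_*=q(\gamma\mathbf T),\qquad\boldsymbol\Sigma=\mathbf Q_*+\nu\mathbf I,\qquad\mathbf B=\boldsymbol\Sigma^{-1/2}\mathbf H=[\mathbf b_1,\dots,\mathbf b_K].$$

Let $\boldsymbol\Pi_{\mathcal S}$ project on the orthogonal complement of the columns of $\mathbf B_{\mathcal S}$. Then $\Phi_{\mathcal S}(\mathbf Q_*)=\boldsymbol\Sigma^{-1/2}\boldsymbol\Pi_{\mathcal S}\boldsymbol\Sigma^{-1/2}$. For $i\in\mathcal S$ put

$$f(i,\mathcal S)=[(\mathbf B_{\mathcal S}^T\mathbf B_{\mathcal S})^{-1}]_{ii}=\|\boldsymbol\Pi_{\mathcal S\setminus i}\mathbf b_i\|^{-2}.$$

The vectors $f(i,\mathcal S)\boldsymbol\Pi_{\mathcal S\setminus i}\mathbf b_i$ form the dual basis of the columns of $\mathbf B_{\mathcal S}$. Hence

$$\mathbf I-\boldsymbol\Pi_{\mathcal S}=\sum_{i\in\mathcal S}f(i,\mathcal S)\,\boldsymbol\Pi_{\mathcal S\setminus i}\mathbf b_i\mathbf b_i^T.\tag{21}$$

On the set where $\sigma_{\min}(\mathbf H_{\mathcal S})\ge c_0$, the function $f(i,\mathcal S)$ of $\mathbf O$ is bounded and Lipschitz, with constants independent of $K$. Extend it to a bounded non-negative Lipschitz function and apply (F3). The law of $\mathbf O$ is invariant under column permutations. So there is a bounded deterministic $f_K\ge0$ such that

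$$\mathbb E\big[(f(i,\mathcal S)-f_K)^2\,1_{\mathcal G}\big]=O(1/K)\tag{22}$$

for every fixed pair $(i,\mathcal S)$. The same holds with $\mathcal G$ replaced by the larger event $\{\sigma_{\min}(\mathbf H_{\mathcal S})\ge c_0\}$.

Put $\bar{\boldsymbol\Pi}=\mathbb E_{\mathcal S}\boldsymbol\Pi_{\mathcal S}$, and let $\mathcal J$ be a uniform subset of size $L-1$. Averaging (21) gives

$$\mathbf I-\bar{\boldsymbol\Pi}=\frac L{K-L+1}\,\mathbb E_{\mathcal J}\Big[\boldsymbol\Pi_{\mathcal J}\sum_{i\notin\mathcal J}f(i,\mathcal J\cup i)\,\mathbf b_i\mathbf b_i^T\Big].$$

Replacing $f$ by $f_K$ causes a Frobenius error of at most $C\|\mathbf B\|^2\,\mathbb E_{\mathcal J}(\sum_i(f-f_K)^2)^{1/2}$. This is $o_P(\sqrt N)$ by (22). Moreover $\boldsymbol\Pi_{\mathcal J}\mathbf b_i=0$ for $i\in\mathcal J$, and $\|\mathbb E_{\mathcal J}\boldsymbol\Pi_{\mathcal J}-\bar{\boldsymbol\Pi}\|_F\le1$. With $\gamma_K=Lf_K/(K-L+1)$ we get $\mathbf I-\bar{\boldsymbol\Pi}\simeq\gamma_K\bar{\boldsymbol\Pi}\mathbf B\mathbf B^T$, and therefore

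$$\bar{\boldsymbol\Pi}\simeq(\mathbf I+\gamma_K\boldsymbol\Sigma^{-1}\mathbf T)^{-1}.$$

Since $\mathrm{Tr}\,\bar{\boldsymbol\Pi}=N-L$, taking traces gives

$$\int\frac{\gamma_Kx}{q(\gamma x)+\nu+\gamma_Kx}\,d\mu(x)\longrightarrow\beta .$$

The integral is strictly increasing in $\gamma_K$, so (8) forces $\gamma_K\to\gamma$. Consequently

$$\bar\Phi(\mathbf Q_*)\simeq(\boldsymbol\Sigma+\gamma\mathbf T)^{-1},\tag{23}$$

and (7) yields $\Psi(\mathbf Q_*)\simeq\mathbf Q_*$. As $\mathcal S_m$ is independent of $\mathbf H$, the concentration of $f$ also gives

$$\mathrm{Tr}\big[(\mathbf H_{\mathcal S_m}^T\boldsymbol\Sigma^{-1}\mathbf H_{\mathcal S_m})^{-1}\big]=Lf_K+o_P(K)=(K-L)\gamma+o_P(K).\tag{24}$$

*Step 4: stability.* Put $\mathbf X_1=\Psi(\mathbf Q)$, $\mathbf X_2=\Psi(\mathbf Q_*)$ and $c_2=\nu/(\nu+\alpha)$. Then $c_2\mathbf I\preceq\mathbf X_j\preceq\mathbf I$. By Steps 2 and 3 and the Lipschitz property,

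$$\mathbf X_j^{-1}\simeq\mathbf I+\alpha\bar\Phi(\mathbf X_j),\qquad j=1,2.\tag{25}$$

Define

$$\mathbf A_j=\mathbf X_j^{1/2}\Phi_{\mathcal S}(\mathbf X_j)\mathbf X_j^{1/2},\qquad\boldsymbol\Delta=\mathbf X_1^{-1/2}(\mathbf X_1-\mathbf X_2)\mathbf X_2^{-1/2}.$$

We have $0\preceq\mathbf A_j\preceq\mathbf I$ and $\|\boldsymbol\Delta\|\le1/c_2$. By (25), $\alpha\mathbb E_{\mathcal S}\mathbf A_j\simeq\mathbf I-\mathbf X_j$. Subtracting the two relations (25) and using (15) gives $\boldsymbol\Delta\simeq\alpha\mathbb E_{\mathcal S}[\mathbf A_1\boldsymbol\Delta\mathbf A_2]$. Since $\mathbf A_j^2\preceq\mathbf A_j$,

$$2\,\mathrm{Tr}(\boldsymbol\Delta^T\mathbf A_1\boldsymbol\Delta\mathbf A_2)\le\|\mathbf A_1\boldsymbol\Delta\|_F^2+\|\boldsymbol\Delta\mathbf A_2\|_F^2\le\mathrm{Tr}(\boldsymbol\Delta^T\mathbf A_1\boldsymbol\Delta)+\mathrm{Tr}(\boldsymbol\Delta\mathbf A_2\boldsymbol\Delta^T).$$

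Multiply by $\alpha/2$ and average over $\mathcal S$. As $\|\boldsymbol\Delta\|$ is bounded, each $\simeq$ contributes $o_P(N)$ to the traces. We obtain

$$\|\boldsymbol\Delta\|_F^2\le(1-c_2)\|\boldsymbol\Delta\|_F^2+o_P(N).$$

Thus $\mathbf Q\simeq\mathbf Q_*$, and $\mathbf Q_m\simeq\mathbf Q_*$ by (20).

On $\mathcal G$ we have $\|\mathbf Q_m\|\le\omega^2$. The $m$-th term of (16) is then at most $CK$, and it differs from the left side of (24) by at most $C\sqrt L\,\|\mathbf Q_m-\mathbf Q_*\|_F$. So this term, divided by $K-L$ and multiplied by $1_{\mathcal G}$, converges to $\gamma$ in mean. These variables have the same law for all $m$, so their average converges too. This proves the lemma for a constant sequence $s_K=\nu>0$.

*Step 5: general sequences.* The monotonicity of $\mathcal C_s$ and the continuity of $\gamma$ settle the case $s_K\to\nu>0$. They also give the upper bound when $s_K\to0$. It remains to prove the lower bound when $s_K\to0$ and $\gamma(\alpha,0)>0$.

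Fix a small $s>0$, and let $\Phi$ and $\mathbf Q_m$ refer to noise level $s$. Since $\mathrm{Tr}[(\mathbf Q_m+s\mathbf I)\Phi_{\mathcal S_m}(\mathbf Q_m)]=N-L$, equation (18) gives

$$\mathrm{Tr}(\mathbf I-\mathbf R_s)=M(N-L)-s\sum_m\mathrm{Tr}\,\Phi_{\mathcal S_m}(\mathbf Q_m).$$

For $0<s'<s$ we have $\mathbf R_{s'}\preceq\mathbf R_s$, and $\mathrm{Tr}(\mathbf I-\mathbf R_{s'})\le M(N-L)$ by a rank count. Hence $\mathrm{Tr}(\mathbf R_s-\mathbf R_{s'})\le s\sum_m\mathrm{Tr}\,\Phi_{\mathcal S_m}(\mathbf Q_m)$. By (17), on $\mathcal G$,

$$0\le\mathcal C_s-\mathcal C_{s'}\le\frac s{c_0^2}\Big(\omega^2\sum_m\mathrm{Tr}\,\Phi_{\mathcal S_m}(\mathbf Q_m)+ML\Big).$$

This extends to $s'=0$ by taking the limit. By Step 4, (23) and bounded convergence,

$$\mathbb E\,\mathrm{Tr}\,\Phi_{\mathcal S_m}(\mathbf Q_m)\le\frac N{a\,\gamma(\alpha,s)}+o(N).$$

For small $s$ we have $\gamma(\alpha,s)\ge\gamma(\alpha,0)/2$. Therefore

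$$\limsup_{K\to\infty}\frac{\mathbb E[(\mathcal C_s-\mathcal C_{s_K})1_{\mathcal G}]}{MK}\le Cs,$$

with $C$ independent of $s$. Markov's inequality and $s\to0$ complete the proof. $\square$

### C. Proof of Result 4.1

Take $K$ large enough that $\nu_K\le s$, and put $\delta^2=K\sigma_e^2$ and $\mathbf V=\mathbf V_s(\boldsymbol\Theta)$. In Steps 1 to 3 we condition on $(\mathbf H,\boldsymbol\Theta)$ and work on $\mathcal G$. Constants may depend on $s$.

*Step 1: an ideal estimator.* Let $\boldsymbol\Theta^g$ be the output of step 4 of the algorithm when it is run with the true supports and the weight $\mathbf V$. Put

$$\mathbf D=(\boldsymbol\Theta^g-\boldsymbol\Theta)/\sigma_e,\qquad\boldsymbol\Lambda=(\mathbf Z-\mathbf H\mathbf D)\mathbf V^{-1},$$

with columns $\mathbf d_m$ and $\boldsymbol\lambda_m$. The normal equations are $\mathbf H_{\mathcal S_m}^T\boldsymbol\lambda_m=0$. The row covariance of $\mathbf Z$ is at most $\mathbf V$, so

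$$\mathbb E[\|\mathbf D\|_F^2\mid\mathbf H,\boldsymbol\Theta]\le\mathcal C_s.\tag{26}$$

By (14), $\mathbf D$ and $\boldsymbol\Lambda$ are images of $\mathbf Z$ under linear maps of bounded norm. All three matrices are thus centered Gaussian with covariance at most $C\mathbf I$. By (F1), $\|\mathbf Z\|+\|\boldsymbol\Lambda\|\le C\sqrt K$ w.h.p.

*Step 2: the first stage.* In both versions of the algorithm, $\|\mathbf y_m-\mathbf H\hat{\boldsymbol\theta}^0_m\|\le\sigma_e\|\mathbf z_m\|$. Hence, w.h.p. and for all $m$,

$$\|\hat{\boldsymbol\theta}^0_m-\boldsymbol\theta_m\|\le2\sigma_e\|\mathbf z_m\|/\kappa\le C\delta.\tag{27}$$

Clipping is the Frobenius projection on the convex set $\{\|\cdot\|\le\omega\}$, which contains $\boldsymbol\Theta$. Therefore

$$\|\hat{\mathbf V}-\mathbf V\|_F\le2\omega\|\hat{\boldsymbol\Theta}^0-\boldsymbol\Theta\|_F\le C\delta\sqrt M.\tag{28}$$

By (27), at most $C\delta L$ amplitudes with square larger than $\delta/L$ are missed in any column. By Hoeffding's inequality, w.h.p. over $\boldsymbol\Theta$, each column has at most $\sqrt\delta L+K^{2/3}$ non-zero amplitudes with square at most $\delta/L$. So there is a deterministic $\epsilon_K\to0$ such that, w.h.p., $|\mathcal S_m\setminus\hat{\mathcal S}_m|\le\epsilon_KK$ for all $m$.

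There are $e^{o(K)}$ pairs $(m,\mathcal S')$ with $|\mathcal S'|=L$ and $|\mathcal S_m\setminus\mathcal S'|\le\epsilon_KK$. For such a pair put $\mathcal U=\mathcal S_m\cup\mathcal S'$, and consider

$$(\mathbf P_{\mathcal U}-\mathbf P_{\mathcal S_m})\mathbf z_m,\qquad(\mathbf P_{\mathcal U}-\mathbf P_{\mathcal S'})\mathbf z_m,\qquad(\mathbf d_m)_{\mathcal S_m\setminus\mathcal S'},\qquad\mathbf H^T_{\mathcal S'\setminus\mathcal S_m}\boldsymbol\lambda_m.\tag{29}$$

Each vector is centered Gaussian, with bounded covariance of rank $o(K)$. By (F1) and a union bound, w.h.p. all of them have norm $o(\sqrt K)$, uniformly over the pairs. We may thus take $\mathcal S'=\hat{\mathcal S}_m$.

The choice of $\hat{\mathcal S}_m$ implies

$$\|(\mathbf P_{\mathcal U}-\mathbf P_{\hat{\mathcal S}_m})\mathbf y_m\|\le\|(\mathbf P_{\mathcal U}-\mathbf P_{\mathcal S_m})\mathbf y_m\|=\sigma_e\|(\mathbf P_{\mathcal U}-\mathbf P_{\mathcal S_m})\mathbf z_m\|.$$

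The vector on the left equals $\mathbf P^\perp_{\hat{\mathcal S}_m}\mathbf H\boldsymbol\theta_m+\sigma_e(\mathbf P_{\mathcal U}-\mathbf P_{\hat{\mathcal S}_m})\mathbf z_m$. The bounds on the first two vectors of (29) give, uniformly in $m$,

$$\kappa\|(\boldsymbol\theta_m)_{\mathcal S_m\setminus\hat{\mathcal S}_m}\|\le\|\mathbf P^\perp_{\hat{\mathcal S}_m}\mathbf H\boldsymbol\theta_m\|=o(\sigma_e\sqrt K).$$

Let $\boldsymbol\Theta^c$ be $\boldsymbol\Theta^g$ with the entries of column $m$ outside $\hat{\mathcal S}_m$ set to zero. Using also the third vector of (29), we get

$$\|\boldsymbol\Theta^c-\boldsymbol\Theta^g\|_F=o_P(\sigma_e\sqrt{MK}).\tag{30}$$

*Step 3: comparison with the ideal estimator.* We have

$$\frac{(\mathbf Y-\mathbf H\boldsymbol\Theta^c)\hat{\mathbf V}^{-1}}{\sigma_e}=\boldsymbol\Lambda+\boldsymbol\Lambda(\mathbf V-\hat{\mathbf V})\hat{\mathbf V}^{-1}+\frac{\mathbf H(\boldsymbol\Theta^g-\boldsymbol\Theta^c)\hat{\mathbf V}^{-1}}{\sigma_e}.$$

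The last two terms have Frobenius norm $o_P(\sqrt{MK})$, by (28), (30), the bound on $\|\boldsymbol\Lambda\|$ and $\hat{\mathbf V}\succeq s\mathbf I$. The normal equations and the fourth vector of (29) give $\|\mathbf H_{\hat{\mathcal S}_m}^T\boldsymbol\lambda_m\|=o(\sqrt K)$ uniformly in $m$, w.h.p.

It follows that the gradient at $\boldsymbol\Theta^c$ of the criterion of step 4, restricted to the estimated supports, has norm $o_P(\sigma_e\sqrt{MK})$. The Hessian of this criterion is at least $2c_0^2(\omega^2+s)^{-1}\mathbf I$. With (30), we conclude that

$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^g\|_F\,1_{\mathcal G}=o_P(\sigma_e\sqrt{MK}).\tag{31}$$

*Step 4: expectations.* We always have $s\mathbf I\preceq\hat{\mathbf V}\preceq(\omega^2+s)\mathbf I$, and $\hat{\boldsymbol\Theta}^0$ is feasible in step 4 of the algorithm. Hence

$$\|\mathbf Y-\mathbf H\hat{\boldsymbol\Theta}\|_F\le C\|\mathbf Y-\mathbf H\hat{\boldsymbol\Theta}^0\|_F\le C\sigma_e\|\mathbf Z\|_F .$$

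Thus $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F\le C\sigma_e\|\mathbf Z\|_F/\kappa$, also outside $\mathcal G$. Now $\mathbb E\|\mathbf Z\|_F^8=O((MK)^4)$ and $\mathbb E\kappa^{-8}=O(1)$. So $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F/(\sigma_e\sqrt{MK})$ has a bounded fourth moment. The same holds for $\|\mathbf D\|_F1_{\mathcal G}/\sqrt{MK}$.

The complement of $\mathcal G$ therefore contributes $o(\sigma_e^2MK)$ to the mean square error, and (31) holds in mean square. By (26),

$$\mathbb E\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le\sigma_e^2\,\mathbb E[\mathcal C_s1_{\mathcal G}]+o(\sigma_e^2MK).$$

By (14), $\mathcal C_s1_{\mathcal G}/(MK)$ is bounded. Lemma 3.3 and bounded convergence finish the proof. $\square$
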